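# Beyond the i.i.d. Rate in Spatially Inhomogeneous Diffusion Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ snapshots, taken at lag $\tau$ over a horizon $T=N\tau$, of a periodic diffusion
$$dx_t=b(x_t)\,dt+\Sigma(x_t)\,dw_t$$
with $s$-Hölder coefficients in dimension $d\ge3$. Ren, Lu, Ying and Rotskoff study inference for the tensor $D=\frac12\Sigma\Sigma^\top$ with the aim of matching the rates for independent data. We show that in two basic tasks those rates can be beaten by a power of $N$, and we prove matching lower bounds. If $N\tau^2\le1$, the minimax rate in empirical loss is $\min\{N^{-2s/(2s+d)},\tau^{s/(s+1)}\}$, and the smallest detectable spatial variance of $D$ has order
$$\min\big\{N^{-\frac{4s}{4s+d}},\,(T/N^2)^{\frac{s}{2s+1}}\big\}+T^{-\frac{2s+d}{d-2}}.$$
The best detection rate over all lags $\tau\le1$ is $N^{-4s/(4s+d_*)}$, where $d_*=2(s+1)d/(2s+d)<\min\{d,2s+2\}$. No test based on $N$ independent transitions attains it. None of these bounds loses a logarithmic factor.

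## 1 Introduction

A particle moving through a heterogeneous medium carries information about that medium in the size of its fluctuations. Given one recorded trajectory, one would like to know whether the diffusion tensor varies in space, what values it took where the particle went, and what values it takes elsewhere.

Ren et al. (2024) address the last two questions with neural least squares. They bound the *empirical loss*, measured at the observed positions, by $N^{-2s/(2s+d)}\log^3N+\tau$. Through a mixing argument, their Theorem 4 then states the bound
$$N^{-\frac{2s}{2s+d}}\log^3N+\tau+\frac{\log^2N}{T}\tag{1}$$
for the *population loss*, measured under the invariant law. In this analysis the i.i.d. rate is the target and correlation is a cost.

For the population loss, the i.i.d. rate cannot be improved (Remark 3). For the other two questions it can. A diffusion that enters a cell of side $h$ stays nearby for about $h^2/\tau$ snapshots, so it measures the local tensor repeatedly. The price is that it visits fewer cells. We determine the outcome of this trade-off up to constants.

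### 1.1 Contribution

- We find the minimax rate in empirical loss. For bounded $T$ it is $N^{-s/(s+1)}$ in every dimension $d\ge3$.
- We find the minimax rate for detecting spatial inhomogeneity. The statistic that attains it also estimates the population loss of a candidate tensor.
- We identify the best horizon for a budget of $N$ snapshots. At that horizon, one trajectory detects polynomially weaker inhomogeneity than $N$ independent transitions can at any lag.

The upper bounds allow an unknown drift and a non-reversible, anisotropic process. The lower bounds already hold for isotropic tensors and zero drift.

### 1.2 Related Works

**Estimation of diffusion tensors.** Hoffmann (1999) treats the scalar case. Hoffmann and Ray (2022) obtain the minimax $L^2$ rate $N^{-2s/(2s+d)}$ for a multidimensional isotropic model. Gloter and Yoshida (2026) and Ribordy (2026) analyze neural estimators with discretization error $\tau^2$. For independent paths in $d\ge3$, Ribordy also proves that unvisited regions impose a floor on the estimation risk. Our coverage term is a testing counterpart of that floor, and our variance bound (10) is close to the occupation estimates in that paper. In all these works the leading term is the i.i.d. rate.

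**Testing.** The classical squared separation rate for $s$-smooth signals is $N^{-4s/(4s+d)}$ (Ingster and Suslina 2003). Tests for diffusion coefficients include those of Dette and von Lieres und Wilkau (2003) and Melnykova, Reynaud-Bouret and Samson (2023). The closest minimax results are due to Reiß, Todorov and Tauchen (2015), Bull (2017), and Brutsche and Riepl (2026). Their alternatives are functions of time, so spatial smoothness and spatial coverage play no role. We know of no earlier minimax separation rate for a state-dependent tensor in several dimensions.

**Techniques.** Regression is known to benefit from low-dimensional designs (Bickel and Li 2007), and the exponent $d-2$ is familiar from occupation times (Dalalyan and Reiß 2007). The difficulty here is that the regression noise itself generates the design. Our upper bounds borrow the forward–backward idea of Lyons and Zheng (1988) and the determinant recursion of Lai and Wei (1982). Our lower bounds use Ingster's random signs and a summation argument of Garsia (1973). They replace the usual second-moment computation by the entropy chain rule, as Bubeck, Chen and Li (2020) do for adaptive quantum measurements.

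**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the Lebesgue $L^p$ norm on the torus $\mathbb R^d/\mathbb Z^d$. The image of $x$ on the torus is $\tilde x$. Functions and sets on the torus are identified with periodic ones on $\mathbb R^d$. With $q=\lceil s\rceil-1$, the Hölder norm is
$$\|f\|_{\mathcal C^s}=\sum_{|\alpha|\le q}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=q}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{s-q}}.$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $d,s,M,c_0$ below. In statements involving an error probability $\delta$, they may also depend on $\delta$.

## 2 Problem Setting

Fix $d\ge3$, $s\ge2$, $M\ge2$ and $0<c_0\le1/2$. Let $(x_t)$ be the diffusion on $\mathbb R^d$ with generator $L=D:\nabla^2+b\cdot\nabla$, started at an arbitrary fixed point. We observe $X_k=x_{k\tau}$ for $0\le k\le N$, where $N\ge8$, $\tau\le1$ and $T=N\tau\ge1$. Put $\mathcal F_k=\sigma(X_0,\dots,X_k)$.

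The class $\Theta$ consists of the pairs $(b,D)$ satisfying three assumptions.

**Assumption 1.1 (Periodicity).** Both $b$ and $D$ are $\mathbb Z^d$-periodic.

**Assumption 1.2 (Smoothness).** Their entries have $\mathcal C^s$ norm at most $M$.

**Assumption 1.3 (Ellipticity).** The tensor $D$ is symmetric and $D\succeq c_0I$.

**Remark 1.** Ren et al. also bound the Hölder norm of $\Sigma$. Our upper bounds do not need this, and the examples in our lower bounds satisfy it.

Let $\Pi$ be the invariant law on the torus, with density $\pi$. The population and empirical losses of a tensor field $G$ are
$$\mathcal L(G)=\int|G-D|^2\,d\Pi,\qquad \hat{\mathcal L}_N(G)=\frac1N\sum_{k<N}|G(X_k)-D(X_k)|^2 .$$
The *inhomogeneity* of $(b,D)$ is the spatial variance $\mathcal I=\min_A\mathcal L(A)$, where $A$ ranges over constant matrices.

**Definition (Detection limit).** For $\delta\in(0,1)$, let $\rho_\delta(N,T)$ be the infimum of those $\rho>0$ for which some test $\Psi(X_0,\dots,X_N)\in[0,1]$ satisfies
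$$\sup_{\Theta:\ \mathcal I=0}\mathbb E\Psi+\sup_{\Theta:\ \mathcal I\ge\rho}\mathbb E(1-\Psi)\le\delta .$$

## 3 Tracking and Detecting Spatial Inhomogeneity

Three rates appear in the results:
$$r_{\rm emp}=\min\big\{N^{-\frac{2s}{2s+d}},\ \tau^{\frac s{s+1}}\big\},\qquad r_{\rm det}=\min\big\{N^{-\frac{4s}{4s+d}},\ (T/N^2)^{\frac s{2s+1}}\big\},\qquad r_{\rm cov}=T^{-\frac{2s+d}{d-2}}.$$
Both $r_{\rm emp}$ and $r_{\rm det}$ are at least $1/N$. We write $\bar r=r_{\rm det}+r_{\rm cov}+\tau^2$.

### 3.1 Estimators

For $1/h\in\mathbb N$, let $\mathcal Q_h$ be the partition of the torus into half-open cubes of side $h$, which we call cells. Define
$$Y_k=\frac{(X_{k+1}-X_k)(X_{k+1}-X_k)^\top}{2\tau},\qquad \Gamma=1+\frac{h^2}\tau+Nh^d .$$

**Algorithm 1 (Estimation along the path).**

1. Take the largest $h=2^{-J}$ with $h^{2s}\le r_{\rm emp}$.
2. For $0\le j\le J$, each $Q\in\mathcal Q_{2^{-j}}$ with center $c_Q$, and each $|\alpha|<s$, form the feature
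$$\phi_{Q,\alpha}(x)=2^{-js}\big(2^j(x-c_Q)\big)^\alpha\mathbf 1_Q(x),\qquad x\in[0,1)^d.$$
Collect these features in a periodic vector $\phi$.
3. Estimate each entry of $D$ by $\hat v\cdot\phi$. Here $\hat v$ minimizes $\sum_{k<N}(y_k-v\cdot\phi(X_k))^2+|v|^2$, and $y_k$ is the corresponding entry of $Y_k$.

**Algorithm 2 (Validation and detection).**

1. Take the largest $h$ with $1/h\in\mathbb N$ and $h^{2s}\le r_{\rm det}$. Let $K_{ik}$ be the indicator that $X_i$ and $X_k$ lie in the same cell.
2. For a candidate tensor $G$, compute
$$U(G)=\frac1{N\Gamma}\sum_{\lceil N/2\rceil<i\le k<N}K_{ik}\,\big\langle Y_{i-1}-G(X_i),\ Y_k-G(X_k)\big\rangle.\tag{2}$$
3. Let $\hat A$ be the average of the $Y_k$ with $k<\lfloor N/4\rfloor$, with entries clipped to $[-M,M]$. Reject homogeneity if $U(\hat A)>C\bar r$, for a large constant $C$.

In (2), the earlier increment is attached to its right endpoint and the later increment to its left endpoint. Section 3.4 explains why.

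### 3.2 Ergodicity and Clustering

Let $p_t$ and $\tilde p_t$ be the transition densities on $\mathbb R^d$ and on the torus. We use the following standard facts.

**Proposition 1 (Heat kernel bounds).** *Uniformly over $\Theta$:*

*(a) For $0<t\le1$,*
$$t^{-d/2}e^{-C|x-y|^2/t}\lesssim p_t(x,y)\lesssim t^{-d/2}e^{-c|x-y|^2/t}.$$

*(b) We have $\pi\asymp1$, and $\tilde p_t\asymp1$ for $t\ge1/4$. For all $t>0$, $|\tilde p_t(x,y)-\pi(y)|\lesssim t^{-d/2}$.*

*(c) We have $\|\nabla\pi\|_\infty+\|\nabla^2\pi\|_2\lesssim1$.*

The next result says that a visited cell typically contains about $\Gamma$ snapshots. For independent points the count would be $1+Nh^d$. Let $n_Q=\#\{k<N:X_k\in Q\}$, and let $H_Q$ be the event that the continuous path meets the closure of $Q$ by time $T$.

**Proposition 2 (Clustering).**

*(a) If $0\le w\le1$ and $\|w\|_1\le h^d$, then $\sup_x\mathbb E_x\sum_{k\le N}w(X_k)\lesssim\Gamma$.*

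*(b) For any initial law, $\sum_{Q\in\mathcal Q_h}\mathbb P(H_Q)\lesssim T/h^2$.*

*(c) If $\tilde x_0\sim\Pi$, then $\mathbb P(n_Q>0)\lesssim Nh^d/\Gamma$, and $\mathbb E[n_Q^2\mid\tilde X_k]\lesssim\Gamma^2$ for every $k<N$.*

### 3.3 Convergence Guarantee and Lower Bounds

**Theorem 3 (Minimax rate in empirical loss).** *We have*
$$r_{\rm emp}\ \lesssim\ \inf_{\hat D}\sup_\Theta\mathbb E\hat{\mathcal L}_N(\hat D)\ \lesssim\ r_{\rm emp}+\tau^2 .$$
*Algorithm 1 attains the upper bound. In particular, the minimax rate is $r_{\rm emp}$ whenever $N\tau^2\le1$.*

**Theorem 4 (Minimax rate of detection).** *We have*
$$\min\{r_{\rm det},N^{-1/2}\}+r_{\rm cov}\ \lesssim\ \rho_\delta(N,T)\ \lesssim\ r_{\rm det}+r_{\rm cov}+\tau^2 .$$
*Algorithm 2 attains the upper bound. If $\tau^2\le r_{\rm det}$, and in particular if $N\tau^2\le1$, then*
$$\rho_\delta(N,T)\asymp\min\big\{N^{-\frac{4s}{4s+d}},\ (T/N^2)^{\frac s{2s+1}}\big\}+T^{-\frac{2s+d}{d-2}}.\tag{3}$$

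**Theorem 5 (Optimal horizon and the gain over independent data).** *Put*
$$d_*=\frac{2(s+1)d}{2s+d},\qquad r_*=N^{-\frac{4s}{4s+d_*}},\qquad T_*=r_*^{-\frac{d-2}{2s+d}}.$$

*(a) We have $\inf_{1\le T\le N}\rho_\delta(N,T)\asymp\rho_\delta(N,T_*)\asymp r_*$. This order is attained only if $T\asymp T_*$.*

*(b) Suppose the data are instead $N$ independent copies of $(x_0,x_\tau)$ with $x_0\sim\Pi$. For every $\tau$, the detection limit is then at least $c\min\{N^{-4s/(4s+d)},N^{-1/2}\}$, which exceeds $r_*$ by a power of $N$.*

**Remark 2.** Each term in (3) has its own source.

- The term $N^{-4s/(4s+d)}$ applies when the path reaches a fixed fraction of the cells at the critical scale.
- The term $(T/N^2)^{s/(2s+1)}$ applies when the path reaches few cells but measures each of them many times. It improves as the horizon shrinks, and its exponent does not involve $d$.
- The term $T^{-(2s+d)/(d-2)}$ is the squared norm of a single bump small enough for the path to miss. It is far below $1/T$.

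**Remark 3.** No such gain is possible for estimation in population loss:
$$\inf_{\hat D}\sup_\Theta\mathbb E\mathcal L(\hat D)\gtrsim N^{-\frac{2s}{2s+d}}+T^{-\frac{2s}{d-2}}.\tag{4}$$
These terms are versions of the lower bounds of Hoffmann and Ray and of Ribordy, and we claim no novelty for them. A short proof is in Appendix B.4. They imply that (1) cannot hold uniformly over $\Theta$ when $d>2s+2$ and $T$ is a small power of $N$. Our proofs do not use (1).

### 3.4 Proof Sketch

The noise in $Y_{i-1}$ influences all later positions, so it is correlated with the weights $K_{ik}$ in (2). We handle this by centering $Y_{i-1}$ given the *future*. Let $\mathcal G_k$ be generated by $\tilde X_k$ and the increments $X_{j+1}-X_j$ for $j\ge k$.

**Lemma 6 (Forward and backward labels).** *We have*
$$\mathbb E[Y_k\mid\mathcal F_k]=(D+\beta^+)(X_k),\qquad\|\beta^+\|_\infty\lesssim\tau .$$
*If $\tilde x_0\sim\Pi$, then also*
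$$\mathbb E[Y_{k-1}\mid\mathcal G_k]=(D+\beta^-)(X_k),\qquad\|\beta^-\|_2\lesssim\tau .$$
*In both cases the conditional second moment of the label is bounded by a constant.*

With the endpoints chosen as in (2), every noise term becomes a forward or a backward martingale. This leads to the following result.

**Theorem 7 (Validation).** *Let $G$ be a periodic tensor field whose entries have $\mathcal C^s$ norm at most $M$. It may depend on $X_0,\dots,X_{\lfloor N/4\rfloor}$. Uniformly over $\Theta$, with probability at least $1-\delta$,*
$$c\,\mathcal L(G)-C\bar r\le U(G)\le C\mathcal L(G)+C\bar r .$$

For the lower bounds we use time-changed Brownian motions. Let $p^f_t$ be the transition density of $(1+f)^{-1}\Delta$, and write $\chi^2(q\|p)=\int(q-p)^2/p$.

**Lemma 8 (One transition).** *There are $a_0\in(0,1/2)$ and a probability measure $\nu$ on $\mathbb R^d$, depending only on $d$, with the following properties. Let $f,g$ be smooth periodic functions bounded in absolute value by $a\le a_0$. For all $x$ and all $\tau>0$,*
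$$\chi^2\big(p^g_\tau(x,\cdot)\,\|\,p^f_\tau(x,\cdot)\big)\lesssim\int(f-g)^2(x+\sqrt\tau z)\,\nu(dz).\tag{5}$$
*If $f$ is drawn at random from finitely many such functions, then*
$$\chi^2\big(\mathbb Ep^f_\tau(x,\cdot)\,\|\,p^0_\tau(x,\cdot)\big)\lesssim\int(\mathbb Ef)^2(x+\sqrt\tau z)\,\nu(dz)+a^4.\tag{6}$$

Ribordy's $\chi^2$ bound covers general tensors but includes a gradient term. No derivative appears in (5) or (6), so we may use bumps narrower than $\sqrt\tau$. This is why the lower bounds hold at every lag.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_Q$ be its translated and dilated copy on $Q\in\mathcal Q_h$, with the same supremum. For independent uniform signs $\theta_Q$, set
$$b=0,\qquad D_\theta=(1+f_\theta)^{-1}I,\qquad f_\theta=a\sum_Q\theta_Q\psi_Q,\qquad a=\kappa h^s.\tag{7}$$
Since $\|f_\theta\|_{\mathcal C^s}\lesssim\kappa$, these pairs belong to $\Theta$ for small $\kappa$.

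Let $\bar P$ be the law of the snapshots averaged over $\theta$, and let $P_0$ be their law when $(b,D)=(0,I)$. The likelihood need not factor over cells. We therefore follow one sign at a time, with all the others revealed:
$$\mu_{Q,k}=\mathbb E\big[\theta_Q\mid\mathcal F_k,\ (\theta_{Q'})_{Q'\ne Q}\big].$$

**Theorem 9 (Information in the trajectory).** *For all small $\kappa$, with constants independent of $\kappa$:*

*(a) $\sum_Q\mathbb E\mu_{Q,N}^2\lesssim Na^2$.*

*(b) $\sum_Q\sum_{k<N}\mathbb E[\psi_Q^2(X_k)\,\mu_{Q,N}^2]\lesssim Na^2\Gamma$.*

*(c) $\mathrm{KL}(\bar P\|P_0)\lesssim Na^4\Gamma$.*

The critical cell size thus solves $h^{2s}\Gamma\asymp1$ for estimation and $Nh^{4s}\Gamma\asymp1$ for detection. Appendix A proves the auxiliary results, and Appendix B deduces Theorems 3–5.

## 4 Example

Take $s=2$. Each entry below is the exponent $\alpha$ in a rate $N^{-\alpha}$, except in the last row, where $T_*=N^\alpha$.

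| | $d=3$ | $d=6$ | $d=12$ | $d\to\infty$ |
|---|---|---|---|---|
| Empirical loss, i.i.d. rate | 4/7 | 2/5 | 1/4 | 0 |
| Empirical loss, trajectory with $T=1$ | 2/3 | 2/3 | 2/3 | 2/3 |
| Detection, independent transitions (at most) | 8/11 | 4/7 | 1/2 | 1/2 |
| Detection, trajectory with $T=T_*$ | 28/37 | 20/29 | 16/25 | 4/7 |
| Optimal horizon | 4/37 | 8/29 | 2/5 | 4/7 |

The last column is only a limit of exponents, since our constants depend on $d$.

## 5 Conclusion

In dimension at least three, clustering of snapshots improves both estimation along the path and detection of inhomogeneity by a power of $N$. Our bounds match throughout the high-frequency regime $N\tau^2\le1$ and at the optimal horizon. They do not determine the rates at lags so long that $\tau^2$ dominates the upper bounds. Adaptation to unknown $s$ and the cases $d\le2$ are also not treated here.

## A Detailed Proofs of Sections 3.2 and 3.4

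### A.1 Proof of Propositions 1 and 2

*Proposition 1.* The operator $L=\nabla\cdot D\nabla+(b-\nabla\cdot D)\cdot\nabla$ is uniformly elliptic with bounded coefficients. Part (a) is the two-sided bound of Aronson (1968) for such operators.

Periodizing gives $\tilde p_t\lesssim t^{-d/2}$ for $t\le1$ and $\tilde p_{1/4}\asymp1$. By Chapman–Kolmogorov, $\tilde p_t\asymp1$ for $t\ge1/4$, and $\pi\asymp1$. Doeblin's theorem, followed by one more unit time step, gives $|\tilde p_t-\pi|\lesssim e^{-ct}$ for $t\ge1$. This proves (b).

The density $\pi$ is a bounded weak solution of $\nabla\cdot(D\nabla\pi+(\nabla\cdot D-b)\pi)=0$. The coefficients of this equation are uniformly Lipschitz. Part (c) follows from the interior $W^{2,2}$ and $C^{1,\alpha}$ estimates for such equations (Gilbarg and Trudinger 2001, Sections 8.3 and 8.11). ∎

*Proposition 2.* We have $\mathbb E_xw(X_k)\lesssim\min\{1,h^d+h^d(k\tau)^{-d/2}\}$. Splitting the sum at $k=\lceil h^2/\tau\rceil$ and using $d\ge3$ gives (a).

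For $x\in\bar Q$ and $t\in[h^2/2,h^2]$, Proposition 1(a) gives $\mathbb P_x(x_t\in Q)\ge c$. By the strong Markov property at the hitting time,
$$h^2\,\mathbb P(H_Q)\lesssim\mathbb E\int_0^{T+1}\mathbf 1_Q(x_t)\,dt .$$
Summing over $Q$ gives (b). Under stationarity the right side is $O(Th^d)$. Together with a union bound, this yields
$$\mathbb P(n_Q>0)\lesssim\min\{1,Nh^d,Th^{d-2}\}\asymp Nh^d/\Gamma .$$

Finally, bound $n_Q$ by the number of visits at indices $\ge k$ plus the number at indices $\le k$. Expanding the square and applying the Markov property with (a) bounds the conditional second moment of the first count by $C\Gamma^2$. The reversed chain has densities $\pi(y)\tilde p_t(y,x)/\pi(x)\lesssim1+t^{-d/2}$, so the same argument handles the second count. ∎

### A.2 Proof of Lemma 6

Put $p^+=p$, $b^+=b$, and
$$p_t^-(x,y)=\frac{\pi(y)p_t(y,x)}{\pi(x)},\qquad b^-=-b+\frac{2\nabla\cdot(D\pi)}\pi .$$
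Under stationarity, given $\mathcal G_k$ with $\tilde X_k=\tilde x$, the vector $X_{k-1}-X_k$ has density $z\mapsto p^-_\tau(x,x+z)$. Both kernels obey the Gaussian upper bound, which proves the claim about second moments. Proposition 1(c) gives $\|b^\pm\|_\infty+\|\nabla b^\pm\|_2\lesssim1$.

Let $P_t^\pm$ be the corresponding semigroups and put $L^\pm=D:\nabla^2+b^\pm\cdot\nabla$. Since $L^*\pi=0$, we have $L^*(\pi u)=\pi L^-u$. Differentiating the duality $\int v\pi P_t^-u=\int u\pi P_t^+v$ for test functions $u,v$ shows that Dynkin's formula
$$P_t^\pm u-u=\int_0^tP^\pm_rL^\pm u\,dr$$
holds for the minus sign as well as the plus sign. This is the classical time reversal formula (Haussmann and Pardoux 1986). The Gaussian bound extends it to polynomials.

Linear $u$ gives $|\int p_t^\pm(x,y)(y-x)\,dy|\lesssim t$. Since $\nabla D$ is Lipschitz, Taylor's formula then gives $|P_t^\pm D-D|\lesssim t$. Taking $u(y)=(y-x)(y-x)^\top$ yields
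$$\beta^\pm(x)=\frac1\tau\int_0^\tau\Big[P_t^\pm D(x)-D(x)+\operatorname{sym}\int p_t^\pm(x,y)(y-x)b^\pm(y)^\top dy\Big]dt,$$
where $\operatorname{sym}$ denotes the symmetric part.

If $b^\pm(y)$ is replaced by $b^\pm(x)$, the bracket is $O(t)$. The replacement error is at most
$$C\int t^{-d/2}e^{-c|z|^2/t}\,|z|\,|b^\pm(x+z)-b^\pm(x)|\,dz .$$
By Minkowski's inequality, its $L^2$ norm is $O(t\|\nabla b^\pm\|_2)$. For the Lipschitz field $b^+$, its supremum is also $O(t)$. ∎

### A.3 Proof of Theorem 7

**Reduction to stationarity.** Condition on $\mathcal F_{\lfloor N/4\rfloor}$, so that $G$ is fixed. The statistic then depends only on $\tilde X_{\lceil N/2\rceil}$ and the later increments. At least time $1/4$ separates the two indices. By Proposition 1(b), the conditional law of these variables has a bounded density with respect to their stationary law. After dividing $\delta$ by a constant, we may therefore assume that $G$ is deterministic and $\tilde x_0\sim\Pi$.

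Below, indices range over the integers in $(\lceil N/2\rceil,N)$, of which there are at least $N/4$. We restrict $n_Q$ to these indices, which preserves Proposition 2(c). Dependence on $\delta$ is displayed explicitly.

Put $f=D-G$ and $\ell=\|f\|_2^2\asymp\mathcal L(G)$. Convolution with a smooth kernel of order $\lceil s\rceil$ and bandwidth $u\le1$ gives
$$\|\nabla f\|_2\lesssim u^{-1}\sqrt\ell+u^{s-1},\qquad\|f\|_\infty\lesssim u^{-d/2}\sqrt\ell+u^s.$$
Let $\bar f$ be the cellwise average of $f$. Optimizing over $u$ and using Poincaré's inequality on each cell, we obtain
$$\|f-\bar f\|_2\lesssim h\,\ell^{\frac{s-1}{2s}},\qquad\|f\|_\infty^2\lesssim\ell^{\frac{2s}{2s+d}}.\tag{8}$$

**The noise.** Set $g^\pm=f+\beta^\pm$ and write
$$Y_{i-1}-G(X_i)=g^-(X_i)+\xi_i^-,\qquad Y_k-G(X_k)=g^+(X_k)+\xi_k^+ .$$
The variable $\xi_k^+$ is $\mathcal F_{k+1}$-measurable and centered given $\mathcal F_k$. The variable $\xi_i^-$ is measurable for both $\mathcal F_i$ and $\mathcal G_{i-1}$, and centered given $\mathcal G_i$.

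Expand $N\Gamma U=S_0+S_1+S_2+S_3$, where the sums run over $i\le k$:
$$S_0=\sum K_{ik}\langle g^-(X_i),g^+(X_k)\rangle,\qquad S_1=\sum K_{ik}\langle g^-(X_i),\xi^+_k\rangle,$$
$$S_2=\sum K_{ik}\langle\xi^-_i,g^+(X_k)\rangle,\qquad S_3=\sum K_{ik}\langle\xi^-_i,\xi^+_k\rangle .$$
Let $n_{(i)}=\sum_kK_{ik}$ be the count in the cell of $X_i$. Forward orthogonality, Cauchy–Schwarz and Proposition 2(c) give
$$\mathbb ES_1^2\lesssim\sum_k\mathbb E\Big|\sum_{i\le k}K_{ik}g^-(X_i)\Big|^2\le\sum_i\mathbb E\big[n_{(i)}^2|g^-(X_i)|^2\big]\lesssim N\Gamma^2(\ell+\tau^2).$$
For $i\le k$, both $K_{ik}$ and $g^+(X_k)$ are $\mathcal G_i$-measurable. Backward orthogonality therefore gives the same bound for $S_2$. For $S_3$, use forward orthogonality in $k$ and then backward orthogonality in $i$:
$$\mathbb ES_3^2\lesssim\sum_k\mathbb E\Big|\sum_{i\le k}K_{ik}\xi_i^-\Big|^2\lesssim\sum_{i\le k}\mathbb EK_{ik}\lesssim N\Gamma .$$

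**The bias.** For any periodic $u,v$, Cauchy–Schwarz and Proposition 2(c) give
$$\mathbb E\sum_{i,k}K_{ik}|u(X_i)||v(X_k)|\lesssim N\Gamma\|u\|_2\|v\|_2 .$$
Define
$$S_*=\sum_{i\le k}K_{ik}\langle\bar f(X_i),\bar f(X_k)\rangle=\tfrac12\sum_Qn_Q(n_Q+1)|\bar f_Q|^2 .$$
Then $\mathbb ES_*\lesssim N\Gamma\ell$. With $\eta=\|f-\bar f\|_2+\tau$, we also have $\mathbb E|S_0-S_*|\lesssim N\Gamma(\eta\sqrt\ell+\eta^2)$.

The choice of $h$ gives $h^{2s}\asymp r_{\rm det}$ and $Nh^{4s}\Gamma\gtrsim1$, so $(N\Gamma)^{-1/2}\lesssim r_{\rm det}$. Combine the bounds above with (8) and Young's inequality. For every $\varepsilon>0$,
$$\mathbb E\Big|U-\frac{S_*}{N\Gamma}\Big|\le\varepsilon\ell+C_\varepsilon\bar r.\tag{9}$$

**The signal.** Suppose $\ell\ge C_\delta\bar r$, with $C_\delta$ large. Put $F=|\bar f|^2$ and $u=\ell^{1/(2s+d)}$. By (8), $\ell/2\le\|F\|_1\le\ell$ and $\|F\|_\infty\lesssim\ell u^{-d}$. Proposition 1(b) gives
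$$|\operatorname{Cov}(F(X_i),F(X_{i+j}))|\lesssim\ell^2\min\{u^{-d},(j\tau)^{-d/2}\}.$$
Hence $W=\sum_kF(X_k)$ satisfies $\mathbb EW\asymp N\ell$ and
$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}\lesssim\frac1{Nu^d}+\frac1{Tu^{d-2}}.\tag{10}$$
Since $\bar r\ge\max\{1/N,r_{\rm cov}\}$, the right side is as small as we wish when $C_\delta$ is large. Thus $W\ge cN\ell$ with probability at least $1-\delta/4$.

Let $W'=\sum_Q\mathbf 1_{\{n_Q>0\}}|\bar f_Q|^2$. Cauchy–Schwarz gives $W^2\le2S_*W'$, and Proposition 2(c) gives $\mathbb EW'\lesssim N\ell/\Gamma$. By Markov's inequality, $S_*\ge c\delta N\Gamma\ell$ with probability at least $1-\delta/2$.

Since $S_*\ge0$, it follows for every value of $\ell$ that
$$S_*/(N\Gamma)\ge c\delta(\ell-C_\delta\bar r)$$
with probability at least $1-\delta/2$. Now apply Markov's inequality at level $\delta/4$ to $S_*$, and again to (9) with $\varepsilon=c\delta^2/8$. This proves both inequalities of the theorem. ∎

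### A.4 Proof of Lemma 8

By Brownian scaling it suffices to take $\tau=1$. The proof does not use the period of $f$.

Let $\varphi_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/(4t)}$ be the heat kernel of $\Delta$, and put $\gamma_t=\varphi_{5t/4}$. Let $B$ be the Brownian motion with kernel $\gamma_t$, started at $0$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform variables on $[0,1]$, independent of $B$.

**A series for the density.** For a bounded symmetric function $F$ on $(\mathbb R^d)^n$, define
$$J_n[F](t)=t^n\int_{\Delta_n}\int F(z_1,\dots,z_n)\prod_{i=0}^n\varphi_{tv_i}(z_{i+1}-z_i)\,dz\,dv .$$
Here $z_0=x$, $z_{n+1}=y$, and $\Delta_n=\{v_i>0,\ \sum_{i=0}^nv_i=1\}$ has mass $1/n!$. In particular $J_0[1]=\varphi_t(y-x)$.

These functions are holomorphic in $\operatorname{Re}t>0$. If $t>0$ and $|\zeta-t|\le t/4$, then $|\zeta|\ge3t/4$ and $\operatorname{Re}(1/\zeta)\ge4/(5t)$. Consequently $|\varphi_{\zeta v}|\le(5/3)^{d/2}\gamma_{tv}$. Cauchy's estimate on this disc gives
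$$|\partial_t^nJ_n[F]|\le C^{n+1}\gamma_t(y-x)\,\mathbb E\big[\,|F|(x+B_{t\sigma_1},\dots,x+B_{t\sigma_n})\ \big|\ x+B_t=y\big].\tag{11}$$
The factor $n!$ in Cauchy's estimate has been used to normalize the simplex.

We claim that, for small $a_0$,
$$p_t^f(x,y)=(1+f(y))\sum_{n\ge0}(-\partial_t)^nJ_n[f^{\otimes n}](t).\tag{12}$$
By (11), the series converges and is dominated by $C\gamma_t(y-x)$. For $x\ne y$, Cauchy's estimate also shows that every time derivative of $J_n$ vanishes as $t\downarrow0$ and grows at most polynomially as $t\to\infty$.

Since $J_n$ is a convolution in time, the Laplace transform of $\partial_t^nJ_n[f^{\otimes n}]$ at $\lambda>0$ is therefore the kernel of $\lambda^nR_\lambda(fR_\lambda)^n$, where $R_\lambda=(\lambda-\Delta)^{-1}$. The right side of (12), integrated against a test function $u$, thus has Laplace transform
$$w=\sum_{n\ge0}(-\lambda)^nR_\lambda(fR_\lambda)^n\big((1+f)u\big).$$
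This series converges uniformly and satisfies $w=R_\lambda((1+f)u-\lambda fw)$. So $w$ is a bounded smooth solution of $\lambda w-(1+f)^{-1}\Delta w=u$. By Itô's formula, it is the resolvent of the diffusion applied to $u$. Uniqueness of Laplace transforms proves (12).

**A Gaussian lower bound.** Equations (11) and (12) give $|p_t^f(x,y)-\varphi_t(y-x)|\le Ca\gamma_t(y-x)$. Given $R\ge1$, we may therefore choose $a_0$ so small that
$$p_t^f(x,y)\ge\tfrac12\varphi_t(y-x)\qquad\text{whenever }|y-x|\le(R+2)\sqrt t .$$

Let $r=|y-x|$ and $n=\lfloor r^2/R^2\rfloor+1$. Apply Chapman–Kolmogorov with $n$ equal time steps. Restrict the intermediate points to balls of radius $n^{-1/2}$ around equally spaced points of the segment $[x,y]$. Each step then has length at most $r/n+2n^{-1/2}\le(R+2)n^{-1/2}$, so
$$p_1^f(x,y)\ge c^n\exp\big(-(r+2\sqrt n)^2/4\big),$$
where $c$ depends only on $d$. Fixing $R$ large, and then $a_0$, we obtain
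$$p_1^f(x,y)\gtrsim e^{-3r^2/10},\qquad\text{and hence}\qquad\frac{\gamma_1(y-x)}{p_1^f(x,y)}\lesssim e^{r^2/10}.\tag{13}$$

**The divergences.** Define
$$\mathcal Ku(y)=\gamma_1(y-x)\,\mathbb E\big[\,|u|(x+B_{\sigma_1})+|u|(x+B_1)\ \big|\ x+B_1=y\big].$$
By (13) and Jensen's inequality,
$$\int\frac{(\mathcal Ku)^2}{p_1^f}\,dy\lesssim\mathbb E\Big[e^{|B_1|^2/10}\big(u^2(x+B_{\sigma_1})+u^2(x+B_1)\big)\Big]=:C\int u^2(x+z)\,\nu(dz).\tag{14}$$
This defines the probability measure $\nu$. The normalizing constant is finite because $\gamma_1(z)$ is proportional to $e^{-|z|^2/5}$.

Apply (11) to $F=f^{\otimes n}-g^{\otimes n}$, which satisfies $|F|\le a^{n-1}\sum_i|f-g|(z_i)$. Summing in (12) gives $|p_1^f-p_1^g|\lesssim\mathcal K(f-g)$. Now (14) proves (5).

The same bounds give
$$p_1^f=\varphi_1+\dot p[f]+O(a^2\gamma_1),\qquad\dot p[f]=f(y)\varphi_1-\partial_tJ_1[f](1).$$
The map $\dot p$ is linear and $|\dot p[u]|\lesssim\mathcal Ku$. Averaging over $f$, and using (14) together with $\int\gamma_1^2/\varphi_1<\infty$, proves (6). ∎

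### A.5 Proof of Theorem 9

Put $w_Q(x)=\int\psi_Q^2(x+\sqrt\tau z)\,\nu(dz)$. Then $\sum_Qw_Q\le1$ and $\|w_Q\|_1\le h^d$.

Fix $Q$ and write $\mu_k=\mu_{Q,k}$. This is a martingale with $\mu_0=0$ for the filtration $\mathcal H_k$ generated by $\mathcal F_k$ and the other signs. Let $p_\pm$ be the transition densities from $X_k$ when $\theta_Q=\pm1$. Given $\mathcal H_k$, the next snapshot has density $\bar p=\frac{1+\mu_k}2p_++\frac{1-\mu_k}2p_-$. Bayes' rule gives
$$\mu_{k+1}-\mu_k=\frac{1-\mu_k^2}2\cdot\frac{p_+-p_-}{\bar p}(X_{k+1}).$$
Since $\bar p\ge\frac{1+\mu_k}2p_+$, inequality (5) yields
$$\mathbb E[(\mu_{k+1}-\mu_k)^2\mid\mathcal H_k]\le\chi^2(p_-\|p_+)\lesssim a^2w_Q(X_k).\tag{15}$$
Summing over $k$ and $Q$ proves (a).

Now let $(v_Q)$ be either of the families $(w_Q)$ and $(\psi_Q^2)$. Proposition 2(a) holds for every $\theta$, so
$$\mathbb E\Big[\sum_{j\le k<N}v_Q(X_k)\ \Big|\ \mathcal H_j\Big]\lesssim\Gamma.\tag{16}$$
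Put $m_k=\max_{j\le k}\mu_j^2$. Summation by parts, (16) and Doob's inequality give
$$\mathbb E\sum_{k<N}v_Q(X_k)\mu_k^2\le\mathbb E\sum_{1\le j<N}(m_j-m_{j-1})\sum_{j\le k<N}v_Q(X_k)\lesssim\Gamma\,\mathbb Em_N\le4\Gamma\,\mathbb E\mu_N^2 .$$
Together with (a), this shows that
$$\sum_Q\sum_{k<N}\mathbb E[v_Q(X_k)\mu_{Q,k}^2]\lesssim Na^2\Gamma.\tag{17}$$
By (15) and (16), $\mathbb E[\mu_N^2\mid\mathcal H_k]\le\mu_k^2+Ca^2\Gamma$. Part (b) now follows from (17) with $v_Q=\psi_Q^2$.

For (c), note that under $\bar P$ the conditional density of $X_{k+1}$ is the posterior mean of $p_\tau^{f_\theta}(X_k,\cdot)$. The $\psi_Q$ have disjoint supports. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (6) therefore give
$$\mathrm{KL}(\bar P\|P_0)\lesssim Na^4+a^2\sum_Q\sum_{k<N}\mathbb E\big[w_Q(X_k)\,\mathbb E[\theta_Q\mid\mathcal F_k]^2\big].$$
By Jensen's inequality, $\mathbb E[\theta_Q\mid\mathcal F_k]^2\le\mathbb E[\mu_{Q,k}^2\mid\mathcal F_k]$. Applying (17) with $v_Q=w_Q$ completes the proof. ∎

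## B Detailed Proofs of Section 3.3

### B.1 Proof of Theorem 3

Take $h$ as in Algorithm 1. Then
$$h^{2s}\asymp r_{\rm emp},\qquad h^{2s}\Gamma\le3,\qquad\min\{T/h^2,h^{-d}\}\asymp Nh^{2s}.\tag{18}$$

**Lower bound.** Use the prior (7). On the cell $Q$,
$$D_\theta=\frac{1-a\theta_Q\psi_Q}{1-a^2\psi_Q^2}\,I .$$
Given the data and the other signs, every estimator therefore has mean squared error at least $a^2\psi_Q^2(x)(1-\mu_{Q,N}^2)$ at $x\in Q$.

For $k\ge N/4$, Proposition 1(b) gives $\mathbb E\sum_Q\psi_Q^2(X_k)\ge c$. By Theorem 9(b), the Bayes risk is at least
$$\frac{a^2}N\sum_{k<N}\sum_Q\mathbb E\big[\psi_Q^2(X_k)(1-\mu_{Q,N}^2)\big]\ge a^2(c-Ca^2\Gamma).$$
Since $a^2\Gamma\le3\kappa^2$, a small fixed $\kappa$ gives the claim.

**Upper bound.** Fix an entry $g$ of $D$. By Lemma 6, $y_k=g(X_k)+\beta_k+\xi_k$, where $|\beta_k|\lesssim\tau$ and the $\xi_k$ are martingale differences with bounded conditional variances.

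Let $V_j$ be the number of cells of $\mathcal Q_{2^{-j}}$ with $n_Q>0$. Proposition 2(b) and (18) give
$$\mathbb EV_j\lesssim\min\{T4^j,2^{jd}\}\lesssim4^{j-J}Nh^{2s}.\tag{19}$$

For a cell $Q$ of level $j$, subtract the Taylor polynomial of $g$ at the center of its parent from the Taylor polynomial at $c_Q$. Both have degree $\lceil s\rceil-1$, and nothing is subtracted at the root. The difference is $O(2^{-js})$ on $Q$, so its coefficients in the features $\phi_{Q,\alpha}$ are bounded.

Let $v^*$ consist of these coefficients on visited cells and of zeros elsewhere. Telescoping gives
$$|g(X_k)-v^*\cdot\phi(X_k)|\lesssim h^s\quad(k<N),\qquad|v^*|^2\lesssim\sum_{j\le J}V_j .$$

Let $\Phi$ have rows $\phi_k^\top=\phi(X_k)^\top$, and let $\mathbf g=(g(X_k))_{k<N}$. The fitted values are $Hy$, where $H=\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top$. We have $0\preceq H\preceq I$, and $(I-H)\Phi$ has operator norm at most $1/2$. Thus, for every realization,
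$$|Hy-\mathbf g|^2\lesssim\xi^\top H\xi+N\tau^2+Nh^{2s}+|v^*|^2.\tag{20}$$

Set $A_n=I+\sum_{k<n}\phi_k\phi_k^\top$ and $Z_n=\sum_{k<n}\xi_k\phi_k$. The matrix $A_{n+1}$ is $\mathcal F_n$-measurable and dominates $A_n$, so
$$\mathbb E[Z_{n+1}^\top A_{n+1}^{-1}Z_{n+1}\mid\mathcal F_n]\le Z_n^\top A_n^{-1}Z_n+C\phi_n^\top A_{n+1}^{-1}\phi_n .$$
Moreover,
$$\phi_n^\top A_{n+1}^{-1}\phi_n=1-\frac{\det A_n}{\det A_{n+1}}\le\log\frac{\det A_{n+1}}{\det A_n}.$$
Summing over $n$, and then using Hadamard's inequality and concavity of the logarithm, gives
$$\mathbb E\,\xi^\top H\xi\lesssim\mathbb E\log\det A_N\lesssim\sum_{j\le J}\mathbb E\Big[V_j\log\Big(1+\frac{2^{-2js}N}{V_j}\Big)\Big].$$
For $t>0$, the function $v\mapsto v\log(1+t/v)$ is increasing and concave. By (19), the last sum is at most
$$CNh^{2s}\sum_{j\le J}4^{j-J}(1+J-j)\lesssim Nh^{2s}.$$
Inequality (19) also gives $\mathbb E|v^*|^2\lesssim Nh^{2s}$. Substitute into (20), divide by $N$, and sum over the entries of $D$. ∎

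### B.2 Proof of Theorem 4

**Upper bound.** If $D$ is constant, Lemma 6 gives $\mathbb E|\hat A-D|^2\lesssim1/N+\tau^2\lesssim\bar r$. By Markov's inequality and Theorem 7, $U(\hat A)\le C\bar r$ with probability at least $1-\delta/2$.

For any $D$ we have $\mathcal L(\hat A)\ge\mathcal I$. If $\mathcal I$ is at least a sufficiently large multiple of $\bar r$, Theorem 7 therefore gives $U(\hat A)>C\bar r$ with probability at least $1-\delta/2$.

**Lower bound.** If $b=0$, $D=(1+f)^{-1}I$, $\int f=0$ and $|f|\le1/2$, then $\pi=1+f$ and
$$\mathcal I=d\int\frac{f^2}{1+f}\asymp\|f\|_2^2 .$$
It suffices to find a mixture of such alternatives within total variation $(1-\delta)/2$ of $P_0$. The two error probabilities of any test then sum to more than $\delta$.

First use (7), with the largest admissible $h$ such that $h^{2s}\le\min\{r_{\rm det},N^{-1/2}\}$. Then
$$Nh^{4s}\Gamma=Nh^{4s}+Nh^{4s+2}/\tau+N^2h^{4s+d}\le3 .$$
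Theorem 9(c) gives $\mathrm{KL}(\bar P\|P_0)\lesssim\kappa^4$, and Pinsker's inequality gives the required bound for small $\kappa$. Every $D_\theta$ has $\mathcal I\asymp\kappa^2h^{2s}$. Hence $\rho_\delta\gtrsim\min\{r_{\rm det},N^{-1/2}\}$.

Next, for any admissible $h$, Proposition 2(b) provides a cell $Q\in\mathcal Q_h$ with $\mathbb P(H_Q)\lesssim Th^{d-2}$ under $(0,I)$. Take $f=\kappa h^sψ_Q$. When driven by the same Wiener process, the null and alternative diffusions agree until they reach $\bar Q$. Their total variation distance is thus at most $CTh^{d-2}$. Choosing $h$ to be a small multiple of $T^{-1/(d-2)}$ gives $\rho_\delta\gtrsim h^{2s+d}\asymp r_{\rm cov}$.

**Matching.** If $\tau^2\le r_{\rm det}$, then $\tau^2\le(\tau/N)^{s/(2s+1)}$, which means $\tau\le N^{-s/(3s+2)}$. Since $s\ge2$, it follows that $r_{\rm det}\le N^{-2s/(3s+2)}\le N^{-1/2}$. The two bounds then agree up to constants, which proves (3). ∎

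### B.3 Proof of Theorem 5

**Part (a).** The identity
$$\frac{2s+1}s+\frac{d-2}{2s+d}=\frac{4s+d_*}{2s}$$
shows that $(T/N^2)^{s/(2s+1)}=r_{\rm cov}=r_*$ at $T=T_*$. At that horizon,
$$\tau^2=r_*^{\frac{2s+1}s-\frac{d-2}{2s+d}}\le r_* .$$
Thus $1\le T_*\le N$, and Theorem 4 gives $\rho_\delta(N,T_*)\lesssim r_*$.

For every $T\in[1,N]$, the lower bound of Theorem 4 reads
$$\rho_\delta(N,T)\gtrsim\min\Big\{N^{-\frac12},\ N^{-\frac{4s}{4s+d}},\ r_*(T/T_*)^{\frac s{2s+1}}\Big\}+r_*(T_*/T)^{\frac{2s+d}{d-2}}.$$
Since $d_*<d$ and $d_*<2s+2\le4s$, the first two entries of the minimum exceed $r_*$ by a power of $N$. The right side is therefore always at least $r_*$, and it has that order only if $T\asymp T_*$.

**Part (b).** Under (7), one pair has density $q^f(x,y)=(1+f(x))p_\tau^f(x,y)$ on $[0,1)^d\times\mathbb R^d$. Write
$$q^f-q^g=(f-g)(x)\,p^f_\tau+(1+g(x))(p^f_\tau-p^g_\tau),$$
$$\mathbb Eq^f-q^0=(\mathbb Ep^f_\tau-p^0_\tau)+(\mathbb Ef)(x)\,p^0_\tau+\mathbb E[f(x)(p^f_\tau-p^0_\tau)].$$
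Integrating (5) and (6) over $x$ gives
$$\chi^2(q^g\|q^f)\lesssim\|f-g\|_2^2,\qquad\chi^2(\mathbb Eq^f\|q^0)\lesssim\|\mathbb Ef\|_2^2+a^4 .$$

Reveal the pairs one at a time. The computation in (15) now gives $\mathbb E\mu_{Q,k}^2\lesssim Na^2h^d$ for all $k\le N$. By the chain rule, the divergence of the mixture from the null is at most
$$C\sum_{k<N}\Big(a^2h^d\sum_Q\mathbb E\mu_{Q,k}^2+a^4\Big)\lesssim Na^4(1+Nh^d).$$
Take the largest admissible $h$ with $h^{2s}\le\min\{N^{-4s/(4s+d)},N^{-1/2}\}$. The divergence is then $O(\kappa^4)$, and we conclude as in B.2. ∎

### B.4 Proof of (4)

As in B.1, the Bayes risk in population loss under (7) is at least
$$ca^2\Big(1-h^d\sum_Q\mathbb E\mu_{Q,N}^2\Big).$$
The quantity $\mathbb E|\mu_{Q,N}|$ is the total variation distance between the laws with $\theta_Q=1$ and $\theta_Q=-1$, averaged over the other signs. The coupling in B.2 bounds it by $\mathbb P(H_Q)$. Theorem 9(a) and Proposition 2(b) therefore give
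$$h^d\sum_Q\mathbb E\mu_{Q,N}^2\lesssim\min\{\kappa^2Nh^{2s+d},\ Th^{d-2}\}.$$
Taking $h$ to be a small multiple of $N^{-1/(2s+d)}$, and then of $T^{-1/(d-2)}$, gives the two terms. ∎
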